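\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\NLHF}{\mathrm{NLHF}}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\Mag}{\mathrm{Mag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Bounds on the Monotonicity Violations of NLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under Nash Learning from Human Feedback (NLHF), a response can lose probability because annotators rank it higher. Holliday, Lesnikowski, and Maura-Rivero proved that this is possible exactly when the KL regularization parameter $\tau$ is below $3/8$, or below $1/8$ if annotators submit rankings. We strengthen their theorem by determining how much probability can be lost. First, for every $\tau>0$, we find the exact worst-case loss per unit of added support, over all numbers of candidates and all reference distributions. Their theorem is the description of where this quantity vanishes. Second, we deduce that one of $n$ annotators with rankings can cause a loss of at most $64/(3125\,\tau n)$, where the constant is optimal for every $\tau\le 0.032$. Third, when any number of annotators may change their ballots, we find the asymptotics of the largest loss at both ends of the non-monotone range, with exact leading constants. For rankings, it is $(1+o(1))(1-8\tau)^3/12$ as $\tau\uparrow 1/8$ and $1-(1+o(1))\sqrt{8\tau\log(1/\tau)}$ as $\tau\downarrow0$. Finally, we note that a violation already reported in real preference data reaches $81\%$ of our single-annotator bound.
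\end{abstract}

\section{Introduction}

A method for training a language model on the preferences of many annotators is, among other things, a voting rule, and it can be held to the standards of voting theory (see \citealt{conitzer2024,ge2024,halpern2026}). For Nash Learning from Human Feedback (NLHF) (\citealt{munos2024}), the connection is especially close. Without regularization, NLHF selects a maximal lottery (\citealt{fishburn1984,brandl2016,maura2025}). It therefore inherits a known defect of maximal lotteries, the failure of \textit{monotonicity}: a candidate may become less likely to be chosen after gaining support (\citealt{fishburn1984,brandl2022}).

In practice, NLHF includes a KL penalty of strength $\tau$ toward a reference distribution. \citet{hlm2026}, henceforth HLM, determined when the penalty restores monotonicity: it does so if and only if $\tau\ge3/8$ for arbitrary preferences, and if and only if $\tau\ge1/8$ for weak or linear orders. However, they point out that the experiments of \citet{munos2024} use $\tau$ between $0.005$ and $0.02$. In that range, their theorem says that some violation exists but nothing about its size, which they study empirically. To our knowledge, the only available upper bounds come from the general fact that a strongly regularized equilibrium is Lipschitz in the payoffs (see, e.g., \citealt[Prop.~1]{ma2026}).\footnote{\citet{ma2026} also attribute to Korkmaz an approximate strategyproofness result for the KL-regularized equilibrium. We know that result only through their summary.} Such bounds treat gains and losses alike, so they remain positive even where NLHF is monotone.

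In this paper, we determine the exact worst-case ratio of lost probability to added support for every $\tau$ (Theorem~\ref{RateThm}). The theorem of HLM follows by asking where this ratio is zero. The main step is to show that no election, however many candidates it has, is worse than the worst election with three. For all $\tau\le0.032$, the ratio is exactly $32/(3125\,\tau)$. We then turn to the total probability that can be lost when there is no limit on the added support. Here we do not obtain a formula for every $\tau$, but we obtain exact asymptotics both at the threshold and as $\tau\to0$ (Theorem~\ref{MagThm}).

We build on several ideas of HLM: the role of sums of margins around triangles, an auxiliary linear system that expresses the change in a candidate's probability, and the construction of examples by fitting the reference to a prescribed equilibrium. The new ingredients are the reduction to three candidates, two inequalities for finite changes obtained by testing the equilibrium equations against truncated lotteries, and matching constructions. Proofs are in Appendix~\ref{Proofs}.

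\section{Formal framework}\label{Formal}

\subsection{Profiles and improvements}

We work in the setting of HLM. A \textit{profile} $\R$ gives each of finitely many voters $v$ a reflexive relation $\R_v$ on a finite set $X$ of at least two candidates. Voter $v$ \textit{compares} $i$ and $j$ if $\R_v$ contains $(i,j)$ or $(j,i)$. Give such a voter the score $1$ if only $(i,j)$ is present, $-1$ if only $(j,i)$ is present, and $0$ if both are. The \textit{normalized margin} $m(i,j)$ is the average score of the voters who compare $i$ and $j$, or $0$ if there are none. More generally, a \textit{margin function} is any skew-symmetric $m:X\times X\to[-1,1]$.

We consider three \textit{domains}: all profiles, profiles of weak orders, and profiles of linear orders. Set
\[
K=3\ \text{ for all profiles},\qquad K=1\ \text{ for weak orders and for linear orders}.
\]
As HLM observed, every profile in the domain satisfies
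\begin{equation}\label{triangle}
|m(i,j)+m(j,l)+m(l,i)|\le K\qquad\text{for all }i,j,l\in X.
\end{equation}
This is trivial for $K=3$. For a single weak order, a sum of at least $2$ would require two scores of $1$ and a nonnegative third score, contrary to transitivity. Reversing the triangle and averaging over voters gives \eqref{triangle}.

\begin{definition}\label{ImpDef}
Let $\R,\R^+$ have the same voters and candidates. The pair is an \textit{improvement of $x$} if each $\R_v^+$ arises from $\R_v$ by adding some pairs $(x,i)$ and deleting some pairs $(i,x)$, where $i\ne x$. Writing $m,m^+$ for the two margin functions, we put
\[
\delta_i=m^+(x,i)-m(x,i)\quad\text{and}\quad\|\delta\|=\max_{i\ne x}\delta_i .
\]
\end{definition}

An improvement can only raise a score of $x$ against $i$, insert a score of $1$, or delete a score of $-1$. Hence $0\le\delta_i\le2$, and margins not involving $x$ stay fixed.

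\subsection{NLHF}

Let $\rho$ be a full-support \textit{reference} lottery on $X$, and let $\tau>0$. Throughout, we write
\[
\lambda=\frac1{2\tau}\quad\text{and}\quad\kappa=K\lambda .
\]
NLHF outputs the equilibrium of the preference game in which each player pays $\tau$ times their KL divergence from $\rho$. We use the standard description of this equilibrium as a logit fixed point (\citealt{mckelvey1995}; \citealt{munos2024}; \citealt[\S2.2]{hlm2026}).

\begin{definition}
$\NLHF_\tau(m,\rho)$ is the unique lottery $\pi$ such that
\begin{equation}\label{fixed}
\pi_i\ \propto\ \rho_i\exp\Big(\lambda\sum_{j\in X}m(i,j)\pi_j\Big)\qquad(i\in X).
\end{equation}
Given an improvement of $x$ and a reference $\rho$, let $\pi=\NLHF_\tau(m,\rho)$ and $\pi^+=\NLHF_\tau(m^+,\rho)$. The \textit{loss} is $\Delta=\pi_x-\pi^+_x$.
\end{definition}

\section{Axiomatic analysis}

$\NLHF_\tau$ satisfies \textit{probabilistic monotonicity} on a domain if $\Delta\le0$ for every reference and every improvement whose two profiles lie in the domain. Our starting point is the following.

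\begin{theorem}[{\citealt[Thm.~3.4]{hlm2026}}]\label{HLMThm}
On each of the three domains, probabilistic monotonicity holds for $\NLHF_\tau$ exactly when $\tau\ge K/8$.
\end{theorem}

We measure the failure of the axiom in two ways.

\begin{definition}
Fix a domain and $\tau>0$. Ranging over all candidate sets, references, and improvements in the domain, let
\[
\Rate(\tau)=\inf\{C\ge0\mid \Delta\le C\|\delta\|\text{ always}\}\quad\text{and}\quad\Mag(\tau)=\sup\Delta .
\]
\end{definition}

Each of these quantities is zero if and only if probabilistic monotonicity holds.

\subsection{The rate of violations}

For $p,b,c\ge0$ with $p+b+c=1$ and $k\in\mathbb R$, define
\begin{equation}\label{psi}
\psi(p,b,c,k)=\frac{pb\,(kpc-1)}{1+k^2pbc},\qquad\text{and let}\qquad
\Psi(\kappa)=\max_{p,b,c}\ \max_{0\le k\le\kappa}\psi(p,b,c,k).
\end{equation}
The following is our main result.

\begin{theorem}\label{RateThm}
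On each of the three domains and for every $\tau>0$,
\[
\Rate(\tau)=\frac1{2\tau}\,\Psi\Big(\frac K{2\tau}\Big).
\]
The value is unchanged if only elections with three candidates are allowed.
\end{theorem}

Outside of a bounded interval, the maximum in \eqref{psi} has a closed form.

\begin{proposition}\label{PsiProp}\mbox{}
\begin{enumerate}
\item If $0\le\kappa\le4$, then $\Psi(\kappa)=0$.
\item If $\kappa>4$, then $0<\Psi(\kappa)\le(\kappa-4)^2/(64\kappa)$, and the ratio of $\Psi(\kappa)$ to this bound tends to $1$ as $\kappa\downarrow4$.
\item $\Psi(\kappa)\le64/3125$, with equality if and only if $\kappa\ge125/8$.
\end{enumerate}
\end{proposition}

Parts 1 and 2 turn Theorem~\ref{RateThm} into a new proof of Theorem~\ref{HLMThm}. Part 3 gives
\[
\Rate(\tau)=\frac{32}{3125\,\tau}\qquad\text{for all }\tau\le\frac{4K}{125}=0.032K .
\]
Thus, although requiring rankings lowers the monotonicity threshold by a factor of three, it does not improve the worst-case rate at all when $\tau\le0.032$. For comparison, the usual Lipschitz argument (Lemma~\ref{Basic}.3) gives $\Rate(\tau)\le1/(4\tau)$, which is too large by a factor of more than $24$ at every $\tau$.

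For rankings, we can restate the theorem in terms of voters.

\begin{corollary}\label{VoterCor}
If $j$ of the $n$ voters change their ballots in an improvement between profiles of weak orders, then
\[
\Delta\ \le\ \frac jn\cdot\frac{\Psi(1/(2\tau))}{\tau}\ \le\ \frac jn\cdot\min\Big\{\frac{64}{3125\,\tau},\ \frac{(1-8\tau)_+^2}{128\,\tau^2}\Big\},
\]
where $t_+=\max\{t,0\}$. For every $\tau<1/8$, the first bound is attained up to a factor $1+o(1)$ as $n\to\infty$, with $j=1$, three candidates, and linear orders.
\end{corollary}

\begin{remark}
Here is why three candidates suffice. At a given equilibrium, the rivals of $x$ fall into two blocks: those against whom a slightly better margin hurts $x$, and the rest. Summing the linearized equilibrium equations over the blocks gives three inequalities in six numbers. These inequalities have solutions that correspond to no three-candidate election. However, a solution that maximizes the loss makes two particular inequalities tight, and those two equalities are the equations of a three-candidate election (Proposition~\ref{Reduction}). In \eqref{psi}, $p$ is the probability of $x$, while $b$ and $c$ are the probabilities of the two blocks, and $k/\lambda$ is the sum of margins around the resulting triangle.
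\end{remark}

\begin{example}
The value $64/3125$ of $\psi$ occurs at $(p,b,c)=(16/25,\,2/25,\,7/25)$ and $k=125/8$. Let $\tau=0.01$, and consider the following profile with $n=32N$ voters:
\[
\begin{array}{c|c}
21N&11N\\\hline x&y\\ y&x\\ z&z
\end{array}
\]
Here $m(x,y)+m(y,z)+m(z,x)=5/16=k/\lambda$. Choose the reference so that the NLHF lottery on $(x,y,z)$ is $(p,b,c)$. If one voter in the second column moves $x$ to the top, then $x$ loses probability $(2.048+o(1))/n$ as $N\to\infty$. By Corollary~\ref{VoterCor}, no single voter in any profile of $n$ weak orders can cause a loss above $2.048/n$.
\end{example}

\begin{remark}
For $\tau\le0.032$, the worst-case rate arises even with a uniform reference. Define $m$ by
\[
\lambda m(x,y)=\tfrac{35}8+\log8,\qquad\lambda m(y,z)=10-\log\tfrac72,\qquad\lambda m(z,x)=\tfrac54-\log\tfrac{16}7 .
\]
Then $(16/25,\,2/25,\,7/25)$ solves \eqref{fixed} for uniform $\rho$. The three margins are positive and sum to $125/(8\lambda)\le1$. In these three coordinates, the origin and each standard basis vector is an average of two linear ballots, so $m$ is a mixture of linear ballots. Now approximate the mixture by one with positive rational weights on all six ballots, change a small fraction of the $yxz$ ballots to $xyz$, and apply Lemma~\ref{Three}.
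\end{remark}

\subsection{The magnitude of violations}

Since $\|\delta\|\le2$, we have $\Mag(\tau)\le2\,\Rate(\tau)$. This bound is quadratic in the distance to the threshold, and it exceeds $1$ for small $\tau$. The next theorem gives the true behavior in both regimes. We write $f\sim g$ for $f/g\to1$.

\begin{theorem}\label{MagThm}
On each of the three domains, the following hold.
\begin{enumerate}
\item As $\tau\uparrow K/8$,
\[
\Mag(\tau)\sim\omega_K\Big(1-\frac{8\tau}K\Big)^3,\qquad\text{where }\ \omega_1=\frac1{12}\ \text{ and }\ \omega_3=\frac{9+4\sqrt2}{196}.
\]
\item As $\tau\downarrow0$,
\[
1-\Mag(\tau)\sim\sqrt{\frac{8\tau\log(1/\tau)}{\min\{K,2\}}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent in part 1 can be read off from the extremal examples. At relative distance $\eps$ from the threshold, $x$ gains a margin of order $\eps$ against rivals with total probability of order $\eps$, and the indirect harm to $x$ exceeds the direct benefit by a fraction of order $\eps$. To reach the constants $\omega_K$, we use a growing number of rivals and give $x$ a different gain against each. In part 2, the extremal examples take the sum of margins around a triangle from nearly $0$ to as high as possible. Since an improvement changes this sum by at most $2$, the relevant constant is $\min\{K,2\}$.
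\end{remark}

The results of this section are collected in Table~\ref{Summary}.

\begin{table}[h!]
\caption{Worst-case violations of monotonicity by $\NLHF_\tau$. The first row is due to HLM.}\label{Summary}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
&Weak or linear orders&All profiles\\
\midrule
No violations iff&$\tau\ge1/8$&$\tau\ge3/8$\\
$\Rate(\tau)$, for every $\tau$&$\Psi(1/(2\tau))/(2\tau)$&$\Psi(3/(2\tau))/(2\tau)$\\
$\Rate(\tau)=32/(3125\,\tau)$ iff&$\tau\le0.032$&$\tau\le0.096$\\
$\Mag(\tau)$ near the threshold&$\sim\frac1{12}(1-8\tau)^3$&$\sim\frac{9+4\sqrt2}{196}(1-8\tau/3)^3$\\
$1-\Mag(\tau)$ as $\tau\downarrow0$&$\sim\sqrt{8\tau\log(1/\tau)}$&$\sim\sqrt{4\tau\log(1/\tau)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Empirical comparison}

We ran no new experiments, but Corollary~\ref{VoterCor} can be compared with the single-voter violations that HLM found in the CoVal dataset. Table~\ref{Compare} lists their four worked examples, all of which use weak orders and $\tau=0.01$. Each reaches roughly half of our bound or more, so the worst case is not far from what occurs with real annotators.

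\begin{table}[h!]
\caption{The monotonicity violations exhibited by HLM, compared with the bound $2.048/n$.}\label{Compare}
\begin{center}
\begin{tabular}{llcccc}
\toprule
Prompt id (prefix)&Reference&$n$&Loss&Bound&Ratio\\
\midrule
\texttt{5bb32024}&Qwen2.5&10&0.146&0.205&0.71\\
\texttt{3e2e5d04}&uniform&7&0.195&0.293&0.67\\
\texttt{4d3c4a47}&Mistral-Nemo&10&0.102&0.205&0.50\\
\texttt{46706d37}&uniform&10&0.166&0.205&0.81\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

HLM also found no single-voter violation of magnitude at least $0.01$ at $\tau=0.1$, even though this value is below their threshold. For weak orders, Corollary~\ref{VoterCor} bounds such a violation by $1/(32n)$. Hence no profile of four or more weak orders could have produced one, whatever the dataset or base model.

\section{Conclusion}

We have determined the worst-case rate at which NLHF violates monotonicity for every regularization strength, as well as the worst-case magnitude of violations at both ends of the non-monotone range. Going slightly below the threshold of HLM costs very little, since the largest loss is cubic in the distance to the threshold. By contrast, at the values of $\tau$ used by \citet{munos2024}, the rate is the same for rankings as for arbitrary preferences. Two questions remain open. One is the exact value of $\Mag(\tau)$ at intermediate $\tau$. The other is whether similarly sharp bounds hold for the involvement axioms, which HLM show to fail for every $\tau$. Finally, our results concern the exact equilibrium over a fixed set of responses, and they do not account for optimization error or generalization in a trained model.

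\appendix

\section{Appendix: Proofs}\label{Proofs}

\subsection{Proofs for NLHF}

Fix the candidate $x$, and let $Y=X\setminus\{x\}$. For vectors $u,v$, we write $u(S)=\sum_{i\in S}u_i$ and $m(u,v)=\sum_{i,j\in X}u_iv_jm(i,j)$. Following HLM, define
\[
\gamma(i,j)=m(x,i)+m(i,j)+m(j,x)\qquad(i,j\in Y).
\]
This function is skew-symmetric. We write $\gamma(u,v)=\sum_{i,j\in Y}u_iv_j\gamma(i,j)$, and we define $\gamma^+$ from $m^+$ in the same way. If $e_i$ is the point mass at $i$, then $\gamma(i,j)=m(e_i-e_x,e_j-e_x)$. Hence
\begin{equation}\label{zerosum}
m(u,v)=\gamma(u,v)\qquad\text{whenever }u(X)=v(X)=0 .
\end{equation}
Using $\pi_x=1-\pi(Y)$, we can rewrite \eqref{fixed} as
\begin{equation}\label{ratio}
\log\frac{\pi_i}{\pi_x}=\log\frac{\rho_i}{\rho_x}-\lambda m(x,i)+\lambda\sum_{j\in Y}\gamma(i,j)\pi_j\qquad(i\in Y).
\end{equation}
In particular, given $m$, every full-support lottery is the NLHF lottery for some reference. The next lemma collects standard facts.

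\begin{lemma}\label{Basic}
Fix $\rho$ and $\lambda$.
\begin{enumerate}
\item For every real skew-symmetric $m$, equation \eqref{fixed} has a unique solution, which is smooth in $m$.
\item Let $\pi,\pi^+$ be the solutions for any skew-symmetric $m,m^+$. Put $d=\pi^+-\pi$ and $L_i=\log(\pi_i^+/\pi_i)$. Then
\begin{equation}\label{test}
\langle L,u\rangle=\lambda m^+(u,d)+\lambda(m^+-m)(u,\pi)\qquad\text{whenever }u(X)=0 .
\end{equation}
\item If $m,m^+$ are margin functions differing by at most $\zeta$ in each entry, then $\|d\|_1\le\lambda\zeta$ and $|L_i|\le2\lambda(\lambda+1)\zeta$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solutions exist by Brouwer's theorem. For any two solutions, subtracting the logarithmic forms of \eqref{fixed} and pairing with $u$ gives \eqref{test}. Since the logarithmic mean is at most the arithmetic mean, $d_iL_i\ge2d_i^2/(\pi_i+\pi_i^+)$. By Cauchy--Schwarz, for every nonempty $T\subseteq X$,
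\begin{equation}\label{CS}
\sum_{i\in T}d_iL_i\ \ge\ \frac{2\,(\sum_{i\in T}|d_i|)^2}{\pi(T)+\pi^+(T)} .
\end{equation}
Taking $T=X$ and $u=d$ gives $\|d\|_1^2\le\lambda\zeta\|d\|_1$, where $\zeta$ bounds the entries of $m^+-m$ in absolute value. This proves the first bound in part 3 and, with $\zeta=0$, uniqueness. For margin functions, taking $u=e_i-e_j$ gives $|L_i-L_j|\le2\lambda(\lambda\zeta+\zeta)$. The second bound follows because $\min_iL_i\le0\le\max_iL_i$.

For smoothness, the Jacobian of \eqref{ratio} in the variables $(\pi_i)_{i\in Y}$ is
\[
v\mapsto\Big(\frac{v_i}{\pi_i}+\frac{v(Y)}{\pi_x}-\lambda\sum_{j\in Y}\gamma(i,j)v_j\Big)_{i\in Y}.
\]
Its symmetric part is positive definite, so the implicit function theorem applies.
\end{proof}

\subsection{Proofs for the rate of violations}

The proof of Theorem~\ref{RateThm} has three steps. We compute the derivative of $\pi_x$ along an improvement (Lemma~\ref{Derivative}), evaluate it for three candidates (Lemma~\ref{Three}), and show that more candidates cannot make it worse (Proposition~\ref{Reduction}). The two lemmas are infinitesimal counterparts of identities in the appendix of HLM. For implicit differentiation of logit equilibria in general, see \citealt{ling2018}.

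\begin{lemma}\label{Derivative}
Let $\pi$ solve \eqref{fixed}, and put $p=\pi_x$. The system
\begin{equation}\label{Fsys}
F_i+\lambda\sum_{j\in Y}\gamma(i,j)\pi_jF_j=1\qquad(i\in Y)
\end{equation}
has a unique solution, and
\begin{equation}\label{energy}
E:=\sum_{i\in Y}\pi_iF_i=\sum_{i\in Y}\pi_iF_i^2>0 .
\end{equation}
If the margins vary with a parameter $s$ so that $m(x,i)$ has derivative $\delta_i$ and margins within $Y$ are constant, then
\begin{equation}\label{deriv}
-\frac{dp}{ds}=\frac{\lambda p}{p+E}\sum_{i\in Y}\delta_i\pi_i\,(-pF_i-E).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying the left side of \eqref{Fsys} by $\pi_iF_i$ and summing gives $\sum_i\pi_iF_i^2$, by skew-symmetry. Hence the system has trivial kernel, and its solution, which is nonzero, satisfies \eqref{energy}.

Let $v_i=d\pi_i/ds$, so that $v(Y)=-dp/ds$. The derivative of $\gamma(i,j)$ is $\delta_i-\delta_j$. Differentiating \eqref{ratio} therefore gives
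\[
\frac{v_i}{\pi_i}+\frac{v(Y)}p-\lambda\sum_{j\in Y}\gamma(i,j)v_j=-\lambda\Big(p\delta_i+\sum_{j\in Y}\pi_j\delta_j\Big).
\]
Multiply by $\pi_iF_i$ and sum over $i\in Y$. By skew-symmetry and \eqref{Fsys}, the left side becomes
\[
\sum_{j\in Y}v_j\Big(F_j+\lambda\sum_{i\in Y}\gamma(j,i)\pi_iF_i\Big)+\frac{v(Y)E}p=v(Y)\,\frac{p+E}p .
\]
The right side becomes $\lambda\sum_i\delta_i\pi_i(-pF_i-E)$.
\end{proof}

\begin{lemma}\label{Three}
Let $p,b,c>0$ sum to $1$. If $F_y+kcF_z=1$, $F_z-kbF_y=1$, and $E=bF_y+cF_z$, then
\begin{equation}\label{threeid}
\frac{pb\,(-pF_y-E)}{p+E}=\psi(p,b,c,k).
\end{equation}
Consequently, if $X=\{x,y,z\}$, the derivative of $\pi_x$ with respect to $m(x,y)$ is $-\lambda\psi(\pi_x,\pi_y,\pi_z,\lambda\gamma(y,z))$.
\end{lemma}

\begin{proof}
With $Z=1+k^2bc$, we have $F_y=(1-kc)/Z$, $F_z=(1+kb)/Z$, and $E=(b+c)/Z$. Thus $-pF_y-E=(kpc-1)/Z$ and $p+E=(1+k^2pbc)/Z$, which gives \eqref{threeid}. The last claim is \eqref{deriv} with $\delta_y=1$ and $\delta_z=0$.
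\end{proof}

We now come to the main step.

\begin{proposition}\label{Reduction}
In the setting of Lemma~\ref{Derivative}, suppose that $\lambda|\gamma(i,j)|\le\kappa$ for all $i,j\in Y$. Then
\[
J_0:=\frac p{p+E}\sum_{i\in Y}\pi_i\,(-pF_i-E)_+\ \le\ \Psi(\kappa).
\]
\end{proposition}

\begin{proof}
Since $\Psi(\kappa)\ge0$, we may assume $J_0>0$.

\textit{Step 1: passing to six variables.} Let $S=\{i\in Y\mid pF_i+E<0\}$ and $T=Y\setminus S$. The set $S$ is nonempty, and $F$ is negative on it. Since $E>0$, $F$ is positive somewhere on $T$. Define the positive numbers
\[
b=\pi(S),\qquad c=\pi(T),\qquad A=\sum_{i\in S}\pi_i|F_i|,\qquad W=\sum_{i\in T}\pi_i|F_i| .
\]
Then $J_0$ is the value of
\[
J=\frac{p\,(pA-bE)}{p+E}.
\]
We claim that
\begin{align}
A^2/b+W^2/c&\le E,\label{C1}\\
1+A/b&\le\kappa W,\label{C2}\\
A+E&\le W.\label{C3}
\end{align}
Inequality \eqref{C1} follows from $E=\sum_i\pi_iF_i^2$ and Cauchy--Schwarz on each block, while \eqref{C3} follows from $E=\sum_i\pi_iF_i$. For \eqref{C2}, multiply \eqref{Fsys} by $\pi_iF_i$ and sum over $i\in S$ only. The terms with $j\in S$ cancel by skew-symmetry, leaving
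\[
A+\sum_{i\in S}\pi_iF_i^2=-\lambda\sum_{i\in S,\,j\in T}\pi_iF_i\,\gamma(i,j)\,\pi_jF_j\le\kappa AW .
\]
The left side is at least $A+A^2/b$, so dividing by $A$ gives \eqref{C2}.

From now on, regard $(p,b,c,A,W,E)$ as positive variables subject only to $p+b+c=1$ and \eqref{C1}--\eqref{C3}. It suffices to show that $J$ has a maximum and that the maximum is at most $\Psi(\kappa)$.

\textit{Step 2: the maximum exists.} The constraints give $W^2/c\le E\le W$, so $A,E\le W\le c\le1$. If $J\ge J_0$, then $pA\ge J_0$. Hence $p,A,W,c\ge J_0$, and $bE\ge A^2$ gives $b,E\ge J_0^2$. The feasible points with $J\ge J_0$ thus form a nonempty closed subset of $[J_0^2,1]^6$. Fix a maximizer, and put $a=A/b$. Then
\[
J=\frac{bp\,(pa-E)}{p+E}>0,\qquad\text{so }pa>E .
\]
As a function of $(b,p,a,E)$, $J$ has partial derivatives
\[
J_E=-\frac{bp^2(1+a)}{(p+E)^2},\qquad J_a=\frac{bp^2}{p+E},\qquad J_p=\frac{b\,(p^2a+2paE-E^2)}{(p+E)^2}.
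\]

\textit{Step 3: \eqref{C1} and \eqref{C3} are tight.} If \eqref{C1} were strict, we could increase $J$ by decreasing $E$. So $E=a^2b+W^2/c$.

Suppose for contradiction that \eqref{C3} is strict. Then \eqref{C2} is tight, since otherwise we could decrease $W$ and $E$ together, keeping \eqref{C1} tight. Now hold $b$ fixed, let $(a,p)$ vary near the maximizer, and set
\[
c=1-p-b,\qquad W=\frac{1+a}\kappa,\qquad E=a^2b+\frac{W^2}c .
\]
All these points are feasible, so the total derivatives of $J$ in $a$ and in $p$ vanish at the maximizer. The condition $J_a+J_E\,\partial E/\partial a=0$ reads
\begin{equation}\label{stata}
p+E=(1+a)\Big(2ab+\frac{2W^2}{c(1+a)}\Big)=2(A+E).
\end{equation}
The condition $J_p+J_E\,\partial E/\partial p=0$ reads
\[
p^2(1+a)\frac{W^2}{c^2}=p^2a+2paE-E^2=pE(1+a)+(pa-E)(p+E).
\]
Since $pa>E$, it follows that $W/c>\sqrt{E/p}$. Hence $E\ge W^2/c>W\sqrt{E/p}$. Together with \eqref{stata}, this gives
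\[
W<\sqrt{pE}\le\frac{p+E}2=A+E,
\]
which contradicts \eqref{C3}.

\textit{Step 4: identifying the maximizer.} Set $k=(1+a)/W$, $F_y=-a$, and $F_z=W/c$. By \eqref{C2}, $0<k\le\kappa$. Clearly $F_y+kcF_z=1$. By Step 3,
\[
F_z-kbF_y=\frac{W^2/c+A^2/b+A}W=\frac{E+A}W=1\quad\text{and}\quad bF_y+cF_z=W-A=E .
\]
Lemma~\ref{Three} now gives $J=\psi(p,b,c,k)\le\Psi(\kappa)$.
\end{proof}

For lower bounds, we need to realize three-candidate examples by profiles. Let $X=\{x,y,z\}$ and $k=\lambda\gamma(y,z)$. Then \eqref{ratio} becomes
\begin{equation}\label{curve}
\log\frac{\pi_y}{\pi_x}=\mu_y-k(1-\pi_z),\qquad\log\frac{\pi_z}{\pi_x}=\mu_z-k\pi_y,
\end{equation}
where $\mu_y=\log(\rho_y/\rho_x)+\lambda m(y,z)+\lambda m(z,x)$ and $\mu_z=\log(\rho_z/\rho_x)+\lambda m(z,x)$. These two constants do not involve $m(x,y)$, and they take any prescribed real values for a suitable $\rho$. For fixed $\mu_y,\mu_z$, let $\Pi(k)$ be the lottery solving \eqref{curve}. By Lemmas~\ref{Basic} and~\ref{Three}, $\Pi$ is smooth and
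\begin{equation}\label{curvederiv}
\Pi_x'(k)=-\psi(\Pi(k),k).
\end{equation}

\begin{lemma}\label{Realize}
Fix a domain and $\mu_y,\mu_z\in\mathbb R$. Let $\Gamma,\Gamma^+$ be rational with $-1\le\Gamma<\Gamma^+\le K$ and $\Gamma^+-\Gamma\le2$. Then there are a reference and a three-candidate improvement in the domain with $\|\delta\|=\Gamma^+-\Gamma$, $\pi=\Pi(\lambda\Gamma)$, and $\pi^+=\Pi(\lambda\Gamma^+)$.
\end{lemma}

\begin{proof}
It suffices to take $\gamma(y,z)$ from $\Gamma$ to $\Gamma^+$ by changing only the margin between $x$ and $y$. For $K=1$, let a fraction $(1+\Gamma)/2$ of the voters have the ballot $xyz$ and the others $yxz$, and then raise this fraction to $(1+\Gamma^+)/2$.

For $K=3$, use a separate group of voters for each pair of candidates, as HLM do, with each voter comparing only that pair. This realizes any rational margin function, and reversing some comparisons in favor of $x$ realizes any rational increases in the margins of $x$ within $[-1,1]$. Take $m(y,z)=m(z,x)=(\Gamma^+-1)/2$, and raise $m(x,y)$ from $1-(\Gamma^+-\Gamma)$ to $1$.
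\end{proof}

\begin{proof}[Proof of Theorem~\ref{RateThm}]
Given an improvement, let $m^s=(1-s)m+sm^+$ for $s\in[0,1]$. Every $m^s$ satisfies \eqref{triangle}. Since $0\le\delta_i\le\|\delta\|$, Lemma~\ref{Derivative} and Proposition~\ref{Reduction} give $-dp/ds\le\lambda\Psi(\kappa)\|\delta\|$ along this path. Integrating, we obtain $\Delta\le\lambda\Psi(\kappa)\|\delta\|$.

For the reverse inequality, we may assume $\Psi(\kappa)>0$. Let $(p,b,c,k)$ attain the maximum in \eqref{psi}. All four numbers are positive, and $k/\lambda\le K$. Choose $\mu_y,\mu_z$ so that $\Pi(k)=(p,b,c)$. Apply Lemma~\ref{Realize} with rationals $\Gamma<\Gamma^+\le K$ that both tend to $k/\lambda$. By \eqref{curvederiv} and the mean value theorem, $\Delta/\|\delta\|\to\lambda\Psi(\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PsiProp}]
Taking $b=0$ shows that $\Psi\ge0$. The denominator of $\psi$ is at least $1$. Since $pc=p(1-p)-pb$, the numerator is at most
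\[
pb\,(\kappa/4-1-\kappa pb)
\]
for $0\le k\le\kappa$. This is nonpositive if $\kappa\le4$, which proves part 1. If $\kappa>4$, maximizing over the value of $pb$ bounds it by $(\kappa-4)^2/(64\kappa)$. The numerator equals this bound at $k=\kappa$, $p=1/2$, $b=(\kappa-4)/(4\kappa)$, where the denominator tends to $1$ as $\kappa\downarrow4$. This proves part 2.

For part 3, we may assume $p,b,c>0$, since otherwise $\psi\le0$. For $\alpha>0$, the function $(\alpha t-1)/(1+t^2)$ on $t\ge0$ has maximum $(\sqrt{1+\alpha^2}-1)/2$, attained only at $t=(1+\sqrt{1+\alpha^2})/\alpha$. Apply this with $t=k\sqrt{pbc}$ and $\alpha=\sqrt{pc/b}$, and note that $b+pc=(1-p)(p+b)$. We get
\[
\psi\le\frac p2\Big(\sqrt{(1-p)\,b\,(p+b)}-b\Big),\qquad\text{with equality iff }k=\frac{1+\sqrt{1+pc/b}}{pc}.
\]
Put $r=\sqrt p$. By the AM--GM inequality,
\[
\sqrt{(1+r)b\cdot(1-r)(p+b)}\le b+\frac{(1-r)p}2 .
\]
Hence $\psi\le r^4(1-r)/4\le64/3125$. Equality throughout holds exactly when $r=4/5$, $(1+r)b=(1-r)(p+b)$, and $k$ is as displayed, that is, when $(p,b,c,k)=(16/25,\,2/25,\,7/25,\,125/8)$.
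\end{proof}

\begin{proof}[Proof of Corollary~\ref{VoterCor}]
With weak orders, every voter compares every pair, so $\|\delta\|\le2j/n$. The two bounds follow from Theorem~\ref{RateThm} and Proposition~\ref{PsiProp}. For sharpness, repeat the last paragraph of the proof of Theorem~\ref{RateThm}, taking $\Gamma,\Gamma^+$ to be adjacent points of $\{-1,-1+2/n,\dots,1\}$. The construction in Lemma~\ref{Realize} can then be carried out with $n$ voters, exactly one of whom changes.
\end{proof}

\subsection{Proof of Theorem~\ref{MagThm}}

For the upper bounds, fix an improvement with $\Delta>0$, and write
\[
p=\pi_x,\qquad q=\pi_x^+,\qquad d=\pi^+-\pi,\qquad r_i=\pi_i^+/\pi_i,\qquad L_i=\log r_i .
\]
If $\sigma$ is a lottery with $\sigma_x=0$, then $(m^+-m)(\sigma-\pi,\pi)=-p\sum_{i\in Y}\sigma_i\delta_i\le0$. Thus \eqref{test} gives
\begin{equation}\label{sigma}
\langle L,\sigma-\pi\rangle\le\lambda\,m^+(\sigma-\pi,d).
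\end{equation}
We will use one choice of $\sigma$ near the threshold and another for small $\tau$.

\paragraph{Proof of part 1 of Theorem~\ref{MagThm}.}\mbox{}

Write $\kappa=4(1+\eps)$ with $\eps>0$, so that $\eps\sim1-8\tau/K$ as $\tau\uparrow K/8$. We will use the identity
\begin{equation}\label{cubic}
\max_{v\ge0}\big[(1-v)_+^3-(1-2v)_+^3\big]=\frac1{(2\sqrt2-1)^2}=4\omega_3 .
\end{equation}
To verify it, note that the expression is at most $1/8$ for $v\ge1/2$. On $[0,1/2]$, it is maximized at the point $v_*$ where $1-v_*=\sqrt2\,(1-2v_*)$, and there $1-2v_*=1/(2\sqrt2-1)$.

\begin{proposition}\label{NearUpper}
As $\eps\downarrow0$, $\Mag(\tau)\le(\omega_K+o(1))\eps^3$.
\end{proposition}

\begin{proof}
\textit{Step 1: the test lottery.} We extend the segment from $\pi$ through $\pi^+$ and truncate at zero. For $h>0$, let $\sigma_x=0$ and $\sigma_i=(\pi_i+d_i/h)_+$ for $i\in Y$. The total mass is $1-q<1$ at $h=1$. Since $d(Y)=\Delta$, it is at least $1$ at $h=\Delta/p$. Fix $h\in[\Delta/p,1)$ for which $\sigma$ is a lottery.

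Let $S=\{i\in Y\mid r_i<1-h\}$, $T=Y\setminus S$, and $b=\pi(S)$. For $i\in S$, put $t_i=1-h-r_i>0$ and $B_i=\pi_it_i/h$. Put $B_i=0$ elsewhere, and let $\beta=B(S)$. On $Y$, we have $\sigma-\pi=d/h+B$. Summing over $Y$ and over $T$, respectively, gives
\begin{equation}\label{masses}
p=\beta+\Delta/h\quad\text{and}\quad d(T)=h(p+b).
\end{equation}
By \eqref{zerosum} and $\gamma^+(d,d)=0$, inequality \eqref{sigma} becomes
\begin{equation}\label{tested}
p\log\frac pq-\sum_{i\in S}\pi_iL_i+\frac1h\sum_{i\in T}d_iL_i\ \le\ \lambda\gamma^+(B,d).
\end{equation}
The left side is positive, so $\beta>0$.

\textit{Step 2: the left side of \eqref{tested}.} Let $W=\sum_{i\in T}|d_i|$. By \eqref{masses},
\[
c:=\frac{\pi(T)+\pi^+(T)}2=1-\Big(1-\frac h2\Big)\Big(\beta+b+\frac\Delta h\Big).
\]
We have $p\log(p/q)\ge\Delta$. For $i\in S$, Taylor's theorem gives
\[
-L_i=-\log(1-h-t_i)\ge h+\frac{t_i}{1-h}+\frac{t_i^2}2 .
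\]
Using $\sum_{i\in S}\pi_it_i=h\beta$ and \eqref{CS}, the left side of \eqref{tested} is at least
\begin{equation}\label{left}
\Delta+bh+\frac{h\beta}{1-h}+\frac12\sum_{i\in S}\pi_it_i^2+\frac{W^2}{hc}.
\end{equation}

\textit{Step 3: the right side of \eqref{tested}.} Let $Q=\sum_{i,j\in S}\pi_i\pi_j\min\{t_i,t_j\}$. On $S$, we have $d=-h(\pi+B)$. So for any skew-symmetric $f$ with $|f|\le1$,
\begin{equation}\label{within}
\sum_{i,j\in S}B_id_jf(i,j)=-\frac12\sum_{i,j\in S}\pi_i\pi_j(t_i-t_j)f(i,j)\le\frac12\sum_{i,j\in S}\pi_i\pi_j|t_i-t_j|=bh\beta-Q .
\end{equation}
We claim that
\begin{equation}\label{right}
\gamma^+(B,d)\le K\beta W+bh\beta-Q .
\end{equation}
For $K=1$, apply \eqref{within} to $\gamma^+$, and bound the terms with $j\in T$ by $\beta W$. For $K=3$, expand
\[
\gamma^+(B,d)=\sum_{i\in S,\,j\in Y}B_id_jm^+(i,j)+\Delta\sum_{i\in S}B_im^+(x,i)+\beta\sum_{j\in Y}d_jm^+(j,x).
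\]
The first sum is at most $\beta W+bh\beta-Q$, by \eqref{within} applied to $m^+$. The other two terms total at most $\beta(\Delta+|d(S)|+W)$. Since $\Delta+|d(S)|=d(T)\le W$, this proves \eqref{right}.

Now combine \eqref{tested}, \eqref{left}, and \eqref{right} with the inequality $\kappa\beta W-W^2/(hc)\le\kappa^2\beta^2hc/4$, and substitute the formula for $c$. The result is
\begin{equation}\label{master}
\Big[1+\Big(1-\frac h2\Big)\frac{\kappa^2\beta^2}4\Big]\Delta\ \le\ \big(G-(\kappa-\lambda)b\big)h\beta-\frac12\sum_{i\in S}\pi_it_i^2-\lambda Q,
\end{equation}
where
\[
G=\frac{\kappa^2\beta}4\Big(1-\Big(1-\frac h2\Big)(\beta+b)\Big)+\kappa b-\frac b\beta-\frac1{1-h}.
\]
Since $\Delta>0$ and $\kappa\ge\lambda$, we must have $G>0$.

\textit{Step 4: bounding $G$.} Put $\xi=2\beta-1\in(-1,1)$ and $g_0=\kappa^2/16-1=2\eps+\eps^2$. We claim that
\begin{equation}\label{Gbound}
G\le g_0(1+2h+|\xi|)-\frac{\xi^2+h^2}2 .
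\end{equation}
By \eqref{masses}, $0\le b\le1-p\le1-\beta$. Since $G$ is affine in $b$, it suffices to check $b=0$ and $b=1-\beta$. Let $G_4$ be the expression for $G$ with $\kappa$ replaced by $4$, and recall that $1/(1-h)\ge1+h+h^2$. At $b=0$,
\begin{align*}
G_4&=1-\xi^2+\frac{h(1+\xi)^2}2-\frac1{1-h}\le-\xi^2+h\xi-h^2,\\
G-G_4&=4g_0\Big(\beta(1-\beta)+\frac{h\beta^2}2\Big)\le g_0(1+2h).
\end{align*}
At $b=1-\beta$,
\begin{align*}
G_4&=(1+\xi)h-\frac{\xi^2}\beta+1-\frac1{1-h}\le-\xi^2+h\xi-h^2,\\
G-G_4&=2g_0\beta h+2\eps(1-\xi)\le g_0(1+2h+|\xi|).
\end{align*}
Since $h\xi\le(\xi^2+h^2)/2$, this proves \eqref{Gbound}.

We draw two consequences. First, maximizing over $h$ and $\xi$ gives $G\le g:=g_0+\frac52g_0^2$, and $g\sim2\eps$. Second, $G>0$ forces $\xi^2+h^2\le8g_0$. Hence the bracket on the left of \eqref{master} is $2+O(\sqrt\eps)$, with an absolute implied constant.

\textit{Step 5: optimizing over the $t_i$.} For $u\ge0$, let $\phi(u)=\pi(\{i\in S\mid t_i>u\})\in[0,b]$. Then
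\[
h\beta=\int_0^\infty\phi(u)\,du,\qquad\frac12\sum_{i\in S}\pi_it_i^2=\int_0^\infty u\,\phi(u)\,du,\qquad Q=\int_0^\infty\phi(u)^2\,du .
\]
With $H=g-(\kappa-\lambda)b$, the right side of \eqref{master} is therefore at most
\begin{align*}
\int_0^\infty\max_{0\le t\le b}\big[(H-u)t-\lambda t^2\big]\,du
&=\int_0^\infty\frac{(H-u)_+^2-(H-u-2\lambda b)_+^2}{4\lambda}\,du\\
&=\frac{H_+^3-(H-2\lambda b)_+^3}{12\lambda}.
\end{align*}
If $K=1$, then $H=g$ and $\lambda\to4$, so this is at most $g^3/(12\lambda)\sim2\omega_1\eps^3$. If $K=3$, then $H=g-2\lambda b$ and $\lambda\to4/3$. By \eqref{cubic} with $v=2\lambda b/g$, the bound is then at most $4\omega_3g^3/(12\lambda)\sim2\omega_3\eps^3$. Dividing by the bracket in \eqref{master} completes the proof.
\end{proof}

\begin{proposition}\label{NearLower}
As $\eps\downarrow0$, $\Mag(\tau)\ge(\omega_K-o(1))\eps^3$.
\end{proposition}

\begin{proof}
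Let $w=1/4$ if $K=1$, and let $w=3v_*/4$ if $K=3$. In both cases, $1-2w-2w/K\ge0$. Fix $N\ge1$, and for $1\le i\le N$ put
\[
\theta_i=\frac wN\sum_{j=1}^N\sgn(j-i)=\frac{w(N+1-2i)}N\quad\text{and}\quad\alpha_i=1-2w-\frac{2\theta_i}K .
\]
Then $0<\alpha_1<\dots<\alpha_N$. On $X=\{x,y_1,\dots,y_N,z\}$, we use margins of the form
\begin{gather*}
m(x,y_i)=1-K\eps\alpha_i,\qquad m^+(x,y_i)=1,\\
m(y_i,z)=1,\qquad m(z,x)=K-2,\qquad m(y_i,y_j)=\sgn(j-i)+O(\eps),
\end{gather*}
where the margins in the second line are the same in $m^+$.

For $K=3$, these margins arise from one group of voters per pair, as in Lemma~\ref{Realize}. For $K=1$, set $\alpha_0=0$. Give weight $1-\eps\alpha_N/2$ to the ballot $x\,y_1\cdots y_N\,z$, and for each $i$, give weight $\eps(\alpha_i-\alpha_{i-1})/2$ to the ballot $y_N\cdots y_i\,x\,y_{i-1}\cdots y_1\,z$. The improvement moves $x$ to the top of every ballot. In either case the weights may be irrational, but by Lemma~\ref{Basic}, rational approximations give finite profiles whose losses are arbitrarily close to the one we now compute.

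Choose $\rho$ so that $\pi^+_x=1/2$, $\pi^+_{y_i}=\eps w/N$, and $\pi^+_z=1/2-\eps w$. Let $\pi,p,\gamma,F,E$ now refer to $m^s=(1-s)m+sm^+$. All estimates below are uniform in $s\in[0,1]$. By Lemma~\ref{Basic}.3, there is $\xi=O(\eps)$ such that
\[
p=\tfrac12+\xi,\qquad\pi_{y_i}=\eps w/N+O(\eps^2),\qquad\pi_z=\tfrac12-\xi-\eps w+O(\eps^2).
\]
Moreover,
\[
\lambda\gamma(y_i,z)=4(1+\eps)\big(1-(1-s)\eps\alpha_i\big)\quad\text{and}\quad\lambda\gamma(y_i,y_j)=\tfrac4K\sgn(j-i)+O(\eps).
\]
By \eqref{energy} and Cauchy--Schwarz, $E\le\sum_j\pi_j|F_j|\le\sqrt E$. Hence $\sum_j\pi_j|F_j|\le1$, and \eqref{Fsys} shows that $F$ is bounded. The equation for $z$ then gives $F_z=1+O(\eps)$, and the equation for $y_i$ gives $F_{y_i}=-1+O(\eps)$. Substituting these estimates back into \eqref{Fsys} and \eqref{energy}, we obtain in turn
\begin{align*}
F_z&=1-4\eps w+O(\eps^2),\\
\pi_zF_z&=\tfrac12-\xi-3\eps w+O(\eps^2),\\
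E&=\tfrac12-\xi-4\eps w+O(\eps^2),\\
-F_{y_i}&=1-4\xi+\eps\big(2-2(1-s)\alpha_i-12w-\tfrac4K\theta_i\big)+O(\eps^2).
\end{align*}
The terms in $\xi$ cancel in the combination that we need:
\[
-pF_{y_i}-E=\eps\big(1-(1-s)\alpha_i-2w-\tfrac2K\theta_i\big)+O(\eps^2)=\eps s\alpha_i+O(\eps^2).
\]
Since $\lambda p/(p+E)=2/K+O(\eps)$, $\delta_{y_i}=K\eps\alpha_i$, and $\delta_z=0$, integrating \eqref{deriv} gives
\[
\Delta=\eps^3\,\frac wN\sum_{i=1}^N\alpha_i^2+O(\eps^4).
\]
Thus $\liminf_{\eps\downarrow0}\Mag(\tau)/\eps^3\ge(w/N)\sum_i\alpha_i^2$ for every $N$. As $N\to\infty$, this Riemann sum tends to
\[
\frac K{12}\Big[\Big(1-2w+\frac{2w}K\Big)^3-\Big(1-2w-\frac{2w}K\Big)^3\Big].
\]
The limit is $1/12$ for $K=1$, and it is $\omega_3$ for $K=3$ by \eqref{cubic}.
\end{proof}

\paragraph{Proof of part 2 of Theorem~\ref{MagThm}.}\mbox{}

Let $K'=\min\{K,2\}$. The upper bound on the loss rests on an inequality that holds for every $\tau$.

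\begin{lemma}\label{Odds}
If $\Delta=p-q>0$ and $\Lambda=\log\frac{p(1-q)}{q(1-p)}$, then $\Delta^2\Lambda\le K'\lambda\,q(1-p)$.
\end{lemma}

\begin{proof}
The log-sum inequality and \eqref{test} with $u=d$ give
\[
\Delta\Lambda\le\langle L,d\rangle=\lambda\sum_{i\in Y}\delta_i(q\pi_i-p\pi_i^+)\le2\lambda q(1-p).
\]
Since $\Delta\le1$, this settles the case $K=3$.

Let $K=1$. Put $A_i=\pi_i(r_i-r_x)_+$ and $B_i=\pi_i(r_x-r_i)_+$, with total masses $\alpha$ and $\beta$. Then $\pi^+=r_x\pi+A-B$, so $\alpha-\beta=1-r_x>0$. The lottery $\sigma=A/\alpha$ vanishes at $x$, and $d=\alpha(\sigma-\pi)-(B-\beta\pi)$. Hence by \eqref{triangle},
\begin{align*}
m^+(\sigma-\pi,d)&=m^+(B-\beta\pi,\sigma-\pi)\\
&=\sum_{i,j,l\in X}B_i\sigma_j\pi_l\big(m^+(i,j)+m^+(j,l)+m^+(l,i)\big)\le\beta\le\frac qp(1-p).
\end{align*}
Let $T=\{i\mid r_i>r_x\}$ and $\bar r=\pi^+(T)/\pi(T)$. Since $T$ consists of the members of $Y$ with the largest ratios, $\bar r\ge(1-q)/(1-p)$. The function $r\mapsto(r-r_x)\log r$ is convex, and $\alpha=\pi(T)(\bar r-r_x)$, so Jensen's inequality gives $\langle L,\sigma\rangle\ge\log\bar r$. Applying the log-sum inequality to $-\langle L,\pi\rangle$, we get
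\[
\langle L,\sigma-\pi\rangle\ge\log\frac{1-q}{1-p}+p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=p\Lambda .
\]
Now \eqref{sigma} gives $p^2\Lambda\le\lambda q(1-p)$, and $\Delta\le p$.
\end{proof}

\begin{proposition}\label{Small}
As $\lambda\to\infty$, $1-\Mag(\tau)\sim2\sqrt{\log\lambda/(K'\lambda)}$.
\end{proposition}

\begin{proof}
Given an improvement with $\Delta>0$, let $u=1-\Delta=q+(1-p)$. Then $q(1-p)\le u^2/4$, so
\[
\Lambda=\log\Big(1+\frac\Delta{q(1-p)}\Big)\ge\log\Big(1+\frac{4\Delta}{u^2}\Big)=2\log\frac{1+\Delta}u\ge2\log\frac1u .
\]
By Lemma~\ref{Odds},
\[
8(1-u)^2\log(1/u)\le K'\lambda u^2 .
\]
On $(0,1)$, the left side decreases and the right side increases. Fix $0<C<2$. At $u=C\sqrt{\log\lambda/(K'\lambda)}$, the left side is $(4+o(1))\log\lambda$ and the right side is $C^2\log\lambda$. So for large $\lambda$, the inequality fails at this point and at all smaller $u$. Hence $1-\Mag(\tau)\ge(2-o(1))\sqrt{\log\lambda/(K'\lambda)}$.

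For the reverse inequality, fix $C>1$, and put $\eta=C\sqrt{\log\lambda/(K'\lambda)}$ and $\ell=\log(1/\eta)\sim\frac12\log\lambda$. On $(x,y,z)$, consider
\[
\pi=(1-\eta,\ \eta-\eta/\ell,\ \eta/\ell)\quad\text{and}\quad\pi^+=(\eta,\ \eta^3,\ 1-\eta-\eta^3).
\]
By \eqref{curve}, we have $\pi=\Pi(k)$ and $\pi^+=\Pi(k^+)$ for a common choice of $\mu_y,\mu_z$ if and only if
\begin{align*}
k(1-\pi_z)-k^+(1-\pi_z^+)&=\log(r_y/r_x)=-(1+o(1))\ell,\\
k\pi_y-k^+\pi_y^+&=\log(r_z/r_x)=(2+o(1))\ell .
\end{align*}
Substitute $k=a\ell/\eta$ and $k^+=a^+\ell/\eta^2$, and divide the two equations by $\ell/\eta$ and $\ell$, respectively. The resulting linear system converges to the nonsingular system $a-a^+=0$, $a=2$. So for large $\lambda$ there is a solution with
\[
k\sim\frac{2\ell}\eta\quad\text{and}\quad k^+\sim\frac{2\ell}{\eta^2}\sim\frac{K'\lambda}{C^2}.
\]
In particular, $0<k/\lambda<k^+/\lambda<K'$. Applying Lemma~\ref{Realize} to rational approximations of these two numbers gives $\Mag(\tau)\ge\pi_x-\pi_x^+=1-2\eta$. Since $C>1$ was arbitrary, the proposition follows.
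\end{proof}

\begin{proof}[Proof of Theorem~\ref{MagThm}]
Part 1 follows from Propositions~\ref{NearUpper} and~\ref{NearLower}, since $\eps\sim1-8\tau/K$. Part 2 is Proposition~\ref{Small} with $\lambda=1/(2\tau)$.
\end{proof}

\end{document}
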